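\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{A Short Proof of the Minimax Rate for\\ Private Membership Profile Estimation in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chakraborty, Chatterjee and Nandy that their spectral algorithm PriME is minimax optimal, up to a logarithmic factor, in the Degree Corrected Mixed Membership Stochastic Block Model under $\varepsilon$-edge local differential privacy. For the upper bound, we never compare sample eigenvectors with population eigenvectors. One inequality for a principal submatrix shows that the sample eigenvectors are close, row by row, to a random linear image of the degree-weighted memberships, and this is all that the algorithm needs. For the lower bound, one hypercube of configurations handles every degree profile. The proof also reduces the logarithmic gap from $\log n$ to $\sqrt{\log n}$ and removes the regularity condition on the degree distribution.
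\end{abstract}

\section{Introduction}

The edges of a network reveal its communities, but they are often confidential. Local differential privacy protects them by randomizing each one before the analyst sees it. Chakraborty, Chatterjee and Nandy \cite{CCN} determined how much accuracy this costs when nodes have unequal degrees and may belong to several communities. Our purpose is to give a simpler proof of their result.

There are $K\ge2$ communities and $n>K$ nodes. Node $i$ has a degree parameter $\theta_i\ge0$ and a membership profile $\pi_i$, which is a probability vector in $\R^K$. Let $\Pi$ have rows $\pi_i^\top$, let $\Theta=\diag(\theta_1,\dots,\theta_n)$, and let $B\in\R^{K\times K}$ be symmetric. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with
\begin{equation}\label{eq:model}
\P[A_{ij}=1]=\Omega_{ij},\qquad \Omega=\Theta\Pi B\Pi^\top\Theta .
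\end{equation}
Since community labels are arbitrary, an estimator is judged by
\begin{equation}\label{eq:loss}
\cL(\wh\Pi,\Pi)=\min_T\frac1n\sum_{i=1}^n\|T\wh\pi_i-\pi_i\|_1,
\end{equation}
where $T$ ranges over the $K\times K$ permutation matrices.

The main result of \cite{CCN} has two halves: a lower bound on this loss over all private mechanisms and estimators \cite[Theorem 2.1]{CCN}, and an upper bound for PriME that matches it up to a factor $\log n$ \cite[Theorem 3.2]{CCN}. We prove both, with the same mechanism and algorithm. Remarks \ref{rem:class} and \ref{rem:alg} spell out the conventions that are implicit in \cite{CCN}.

\subsection{Related Literature and our contributions}

Mixed membership block models go back to Airoldi et al.\ \cite{ABFX}. For the degree corrected model \eqref{eq:model}, Jin, Ke and Luo \cite{JKL} found that ratios of eigenvectors form a simplex, and built the Mixed-SCORE algorithm on this fact. Non-private minimax rates are due to Jin and Ke \cite{JK} and Ke and Wang \cite{KW}; Park and Arroyo \cite{PA} treat multilayer networks. PriME applies a version of Mixed-SCORE after the edge flip mechanism studied in \cite{IMC,HSN}.

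The only earlier proof of the private rate that we know is the one in \cite{CCN}. Its upper bound imports estimates for the population eigenvectors and proves an $\ell_2$ perturbation bound. It then compares sample, population and leave-one-out eigenvectors through coupled inequalities, in the manner of \cite{AFWZ,KW}, and refers to \cite{JKL,KW} for the vertex search and the reconstruction of $\Pi$. Its lower bound uses a Varshamov--Gilbert packing and Fano's inequality, separately in two regimes. We make three changes.

\begin{enumerate}
\item \emph{No population eigenvectors.} We read the sample eigenvector equation as saying that the sample eigenvectors equal $\Theta\Pi$ times a random $K\times K$ matrix, plus noise. PriME estimates that matrix and inverts it, so the matrix need not be close to anything deterministic. This removes the Davis--Kahan theorem, the orthogonal alignments and the Perron--Frobenius theory.
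\item \emph{One inequality for the noise.} After privatization, every column of the data matrix has length at most of the order of the spectral norm bound for the noise. Lemma \ref{lem:minor} uses this to control each row of the noise term in a few lines.
\item \emph{One hypercube.} The loss is a sum over nodes, so Assouad's method lets each node contribute its own rate. No packing and no case distinction are needed.
\end{enumerate}

Several ingredients are borrowed. Writing the eigenvector equation in a principal submatrix is a device of random matrix theory \cite{ESY}, and the independence that we use underlies every leave-one-out argument, including the resolvent version in \cite{LWW}. The closest relatives of Lemma \ref{lem:minor} known to us are the column deletion bound of Zhang and Zhou \cite{ZZ} and Theorem 6 of Bhardwaj and Vu \cite{BV}. The latter also projects a row of the noise on a leave-one-out eigenspace, but it compares individual eigenvectors with population ones under gap assumptions. The vertex search guarantee is due to \cite{JKL}; we include a proof. The shape of our least favorable configurations comes from \cite{JK,KW,CCN}. The hypercube method is Assouad's \cite{As}, and its private form, including the contraction inequality that we reprove for a single bit, is due to Duchi, Jordan and Wainwright \cite{DJW}.

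\subsection{Paper Organization}

Section \ref{sec:lower} states the assumptions and the lower bound. Section \ref{sec:upper} recalls PriME and deduces the upper bound from a description of the sample eigenvectors. Appendix \ref{app:lower} proves the lower bound, and Appendix \ref{app:upper} proves that description.

\subsection{Notations and Standard Facts}

We write $[n]=\{1,\dots,n\}$, $e_k$ for the standard basis vectors, $1_K$ for the vector of ones, and $\|\cdot\|$ for the Euclidean and spectral norms. The entrywise positive part, negative part and absolute value of $x$ are $x_+$, $x_-$ and $|x|$. The notations $a\lesssim b$ and $X=O(b)$ mean that $a$ and $\|X\|$, respectively, are at most a constant times $b$. Such constants may depend on $K$ and on the constants in the assumptions, but not on $n,\theta,\beta_n$ or $\varepsilon$.

Beyond elementary linear algebra and the chain rule for the Kullback--Leibler divergence, we use four textbook facts.
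\begin{itemize}
\item \emph{Weyl.} The ordered eigenvalues of symmetric matrices $X,X'$ differ by at most $\|X-X'\|$.
\item \emph{Hoeffding.} A sum $S$ of independent centered variables lying in intervals of lengths $l_j$ satisfies $\P[|S|>y]\le2\exp(-2y^2/\sum_jl_j^2)$.
\item \emph{Nets} \cite[Lemmas 5.2 and 5.4]{Ve}. There is a set of at most $9^n$ unit vectors $x\in\R^n$ such that $\|W\|\le2\max_x|x^\top Wx|$ for every symmetric $W$.
\item \emph{Pinsker} \cite[Chapter 2]{Ts}. The two error probabilities of any test between $P$ and $P'$ add up to at least $1-\sqrt{\KL(P\|P')/2}$.
\end{itemize}

\section{The Statistical Cost of Privacy}\label{sec:lower}

\subsection{Local Differential Privacy}

\begin{defn}[$\varepsilon$-edge LDP]\label{def:ldp}
A mechanism visits the pairs $i<j$ in a fixed order and releases a variable $Y_{ij}$ for each. Given $A$ and the earlier releases, the law of $Y_{ij}$ depends only on those releases and on $A_{ij}$. The mechanism is $\varepsilon$-edge LDP if the conditional densities $q_0,q_1$ corresponding to $A_{ij}=0,1$ always satisfy $e^{-\varepsilon}q_0\le q_1\le e^\varepsilon q_0$.
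\end{defn}

The entrywise mechanisms of \cite{CCN}, with independent randomizers, are the case in which earlier releases are ignored. Let $\mathfrak M_\varepsilon$ be the set of estimators computed from the output of some $\varepsilon$-edge LDP mechanism.

\subsection{Minimax Lower Bound under the Privacy Constraint}

Put
\[
\widetilde\theta=\|\theta\|/\sqrt n,\qquad \nu_i=\theta_i/\widetilde\theta,\qquad G=K\|\theta\|^{-2}\,\Pi^\top\Theta^2\Pi,
\]
and order the eigenvalues $\lambda_k(BG)$ by decreasing modulus. Fix constants $C\ge1$, $c_1>1$ and $c,c_2,c_3,c_4,c_5\in(0,1)$, and let $\beta_n\in(0,1)$ be the signal strength. The upper bound will use the following assumptions:
\begin{gather}
0\le\theta_i\le C\quad\text{for all }i,\label{A1}\\
B_{kk}=1,\qquad c\le B_{kl}\le C,\qquad \|G\|\le c_1,\qquad \|G^{-1}\|\le c_1,\label{A2}\\
|\lambda_K(BG)|\ge c_4\beta_n,\label{A3}\\
\text{for each }k\in[K]\text{ some node has }\pi_i=e_k\text{ and }\nu_i\ge c_5.\label{A4}
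\end{gather}
The parameter class of \cite{CCN} also requires
\begin{equation}\label{A5}
|\lambda_2(BG)|\le\min\Big\{(1-c_2)\lambda_1(BG),\frac{\beta_n}{c_4}\Big\},\qquad
\min_k\sum_i\theta_i^2\Pi_{ik}\ge c_3\max_k\sum_i\theta_i^2\Pi_{ik}.
\end{equation}
Let $\mathcal Q_n(\theta)$ consist of the pairs $(\Pi,B)$ that define a model \eqref{eq:model} and satisfy \eqref{A2}--\eqref{A5}. With $F_n$ the empirical distribution of the $\nu_i$, define
\[
\kappa=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad
\err=\frac{K^{3/2}}{\kappa\beta_n\sqrt n\,\widetilde\theta^2}=\frac{K^{3/2}\sqrt n}{\kappa\beta_n\|\theta\|^2},\qquad
\mathcal R_n(x)=\int\min\Big\{\frac{x}{\nu\wedge1},1\Big\}\,dF_n(\nu).
\]

\begin{thm}\label{thm:lower}
Let $0<\varepsilon\le\varepsilon_0$, and let $c_4\le b_0/2$, where $b_0=\min\{1-c,(1-c_2)/3\}$. Suppose that \eqref{A1} holds, that $\theta_i\theta_j\le1$ for $i\ne j$, and that $\err\to0$. Then, for all large $n$,
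\[
\inf_{\wh\Pi\in\mathfrak M_\varepsilon}\ \sup_{(\Pi,B)\in\mathcal Q_n(\theta)}\E\,\cL(\wh\Pi,\Pi)\ \ge\ C_0'\,\mathcal R_n(\err),
\]
where $C_0'>0$ depends only on $c_1,c_3$ and $\varepsilon_0$. In particular, $K$ may grow with $n$.
\end{thm}

This is \cite[Theorem 2.1]{CCN} without its regularity condition $\theta\in\mathcal G_n(\rho,a_0)$ on $F_n$.

\begin{rem}\label{rem:class}
We read the eigenvalue assumption of \cite{CCN} as $|\lambda_k(BG)|\asymp\beta_n$ for every $k\ge2$, which is how Lemma B.1 of that paper uses it; otherwise $B$ could be singular. The number $c_4$ names the unspecified constant in $\asymp$. The condition $\theta_i\theta_j\le1$ is tacit in \cite{CCN}, since two pure nodes of one community are joined with probability $\theta_i\theta_j$.
\end{rem}

In the proof, most nodes are pure and known. A small fraction, those of lowest degree, are placed near the barycenter, and each is moved by an amount proportional to its own term in $\mathcal R_n(\err)$. These are the largest terms, so they make up a constant fraction of the total. The details are in Appendix \ref{app:lower}.

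\section{Optimality of PriME}\label{sec:upper}

\subsection{The Edge Flip Mechanism}

Flip each $A_{ij}$, $i<j$, independently with probability $p_\varepsilon=(1+e^\varepsilon)^{-1}$, and call the result $Y_{ij}$. This is $\varepsilon$-edge LDP because $(1-p_\varepsilon)/p_\varepsilon=e^\varepsilon$. Note that $1-2p_\varepsilon=\kappa$. The debiased matrix $M$ is symmetric, with $M_{ii}=0$ and $M_{ij}=(Y_{ij}-p_\varepsilon)/\kappa$ for $i<j$. Its entries above the diagonal are independent, each lies in an interval of length $1/\kappa$, and
\begin{equation}\label{eq:M}
\E M=\Omega-\diag(\Omega),\qquad |M_{ij}|\le1/\kappa .
\end{equation}

\subsection{Estimation of the Membership Profiles}

Algorithm \ref{alg} restates PriME. We keep the constant first coordinate of the eigenvector ratios, which shortens the formulas without changing the output. If a step is undefined, the algorithm returns $1_K/K$ for every node.

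\begin{algorithm}[ht]
\caption{PriME \cite{CCN}}\label{alg}
\begin{algorithmic}[1]
\Require The matrix $M$, the number $K$, and tuning parameters $t,\gamma>0$.
\State Let $\wh\lambda_1\ge\dots\ge\wh\lambda_K$ be the $K$ eigenvalues of $M$ of largest modulus, $\wh\Lambda$ their diagonal matrix, and $\wh\Xi\in\R^{n\times K}$ the matrix of orthonormal eigenvectors.
\State Let $\wh S=\{i:|\wh\Xi_{i1}|\ge t/(\kappa|\wh\lambda_K|)\}$ and $\wh S_\gamma=\{i\in\wh S:|\wh\Xi_{i1}|\ge\gamma/\sqrt n\}$.
\State For $i\in\wh S$, let $\wh r_i=\wh\Xi^\top e_i/\wh\Xi_{i1}\in\R^K$.
\State Choose $K$ points $\wh v_1,\dots,\wh v_K$ from $\{\wh r_i:i\in\wh S_\gamma\}$ so as to minimize the largest distance from a point of this set to their convex hull. Let $\wh V=(\wh v_1,\dots,\wh v_K)$.
\State Let $\wh b_k=(\wh v_k^\top\wh\Lambda\wh v_k)^{-1/2}$ for $k\in[K]$.
\State For $i\in\wh S$, let $\wh\pi_i$ be $(\diag(\wh b)^{-1}\wh V^{-1}\wh r_i)_+$ rescaled to sum to one. For $i\notin\wh S$, let $\wh\pi_i=1_K/K$.
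\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:alg}
In \cite{CCN}, $t$ is a multiple of $\sqrt{\log n}$ in the algorithm and of $\log n$ in the text; we cover both. The second threshold is printed there as $\gamma$, but the proof uses it to select the nodes with $\nu_i\gtrsim\gamma$, which is the scale $\gamma/\sqrt n$ above. As in \cite{KW}, $\gamma$ must be small enough to retain the pure nodes. Step 4 is the Sketched Vertex Search of \cite{JKL} with every point kept as a center, which is the version with the cost $O(n^{K+1})$ stated in \cite{CCN}. We use this step only through \eqref{eq:vertices}, so any other search with that guarantee is covered too.
\end{rem}

\subsection{Analysis of the Estimation Risk}

\begin{thm}\label{thm:upper}
Assume \eqref{A1}--\eqref{A4}. There is a constant $\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0]$, let $t,\varepsilon>0$, and put $\delta=\max\{t,\sqrt{\log n}\}\,\err$. With probability at least $1-2e^{-n}-2n^{-4}$, there is a permutation matrix $T$ such that
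\begin{equation}\label{eq:nodewise}
\|T\wh\pi_i-\pi_i\|_1\le C_0\min\Big\{\frac{\delta}{\nu_i\wedge1},1\Big\}\qquad\text{for all }i\in[n].
\end{equation}
In particular, $\cL(\wh\Pi,\Pi)\le C_0\mathcal R_n(\delta)$. Both $\gamma_0$ and $C_0$ depend only on $K$ and the constants in \eqref{A1}--\eqref{A4}, except that $C_0$ also depends on $\gamma$.
\end{thm}

Any $t\lesssim\log n$ gives \cite[Theorem 3.2]{CCN}, where the constant also depends on $K$. For $t\lesssim\sqrt{\log n}$, the bound is within a factor $O(\sqrt{\log n})$ of Theorem \ref{thm:lower}.

\subsubsection{Proof of Theorem \ref{thm:upper}}

Rescale the rows of $\wh\Xi$ and the eigenvalues by setting
\[
x_i=\sqrt n\,\wh\Xi^\top e_i,\qquad D=\wh\Lambda/\|\theta\|^2 .
\]
The next result, proved in Appendix \ref{app:upper}, contains all that we need to know about them.

\begin{thm}\label{thm:rows}
Assume \eqref{A1}--\eqref{A3}. There are constants $\delta_0,h>0$ such that, whenever $\sqrt{\log n}\,\err\le\delta\le\delta_0$, the following holds with probability at least $1-2e^{-n}-2n^{-4}$. We have $\min_k|\wh\lambda_k|\gtrsim\beta_n\|\theta\|^2$ and $\|D\|\lesssim1$. Moreover, for one choice of the sign of the first eigenvector, there is a random matrix $H\in\R^{K\times K}$ with
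\begin{enumerate}
\item[(a)] $\|H\|\lesssim1$ and $\|H^{-1}\|\lesssim1$;
\item[(b)] $x_i=\nu_iH\pi_i+O(\delta(1+\nu_i))$ for all $i$;
\item[(c)] $H^\top DH=B+O(\delta)$;
\item[(d)] $H_{1k}\ge h$ for all $k$.
\end{enumerate}
\end{thm}

By (b) and (d), the vertex search will find the directions of the columns of $H$. By (c), Step 5 will find their lengths. For the first of these claims we need a geometric lemma.

\begin{lem}\label{lem:vertex}
Let $V=(v_1,\dots,v_K)\in\R^{K\times K}$ satisfy $\|V\|,\|V^{-1}\|\le L$, and let $\Delta$ be the convex hull of its columns. Let $\mathcal Y$ be a finite set and $\zeta\le1/(18L^3)$. Suppose that each point of $\mathcal Y$ is within $\zeta$ of $\Delta$, and each $v_k$ is within $\zeta$ of $\mathcal Y$. Then Step 4, applied to $\mathcal Y$, returns points satisfying $\|\wh v_k-v_k\|\le9L^2\zeta$ after relabeling.
\end{lem}

\begin{proof}
Pick a point of $\mathcal Y$ within $\zeta$ of each vertex. All of $\mathcal Y$ is within $2\zeta$ of the hull of these points, and hence also within $2\zeta$ of the optimal hull. So $v_k$ is within $3\zeta$ of the optimal hull. The linear function $y\mapsto(V^{-1}y)_k$ is $L$-Lipschitz and equals $1$ at $v_k$. It is therefore at least $1-3L\zeta$ somewhere on that hull, and thus at one of the chosen points $y$. Take a probability vector $w$ with $\|y-Vw\|\le\zeta$. Then $w_k\ge1-4L\zeta$, and
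\[
\|y-v_k\|\le\zeta+L\|w-e_k\|_1\le9L^2\zeta .
\]
Distinct vertices are at distance at least $\sqrt2/L>18L^2\zeta$, so they receive distinct points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The left side of \eqref{eq:nodewise} is at most $2$, so we may assume that $\delta$ is smaller than any given constant. Work on the event of Theorem \ref{thm:rows}. Changing the sign of an eigenvector reflects the points $\wh r_i$ and does not affect the output, so we use the sign given there.

\emph{Truncation.} In terms of $|x_{i1}|$, the thresholds in Step 2 are $\sqrt n\,t/(\kappa|\wh\lambda_K|)\lesssim\delta$ and $\gamma$. By (b) and (d), there is a constant $C_1$ such that
\begin{equation}\label{eq:kept}
\nu_i\ge C_1\delta\quad\Longrightarrow\quad x_{i1}\ge h\nu_i/2\ \text{ and }\ i\in\wh S .
\end{equation}
Take $\gamma_0=hc_5/2$. Then $\wh S_\gamma$ contains the pure nodes of \eqref{A4}. Conversely, $i\in\wh S_\gamma$ implies $\gamma\le|x_{i1}|\lesssim\nu_i+\delta$, so $\nu_i\gtrsim\gamma$. From here on, constants may depend on $\gamma$.

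\emph{Estimating $H$.} Let $v_k=He_k/H_{1k}$. By (a) and (d), the matrix $V$ with these columns and its inverse are bounded. For $i\in\wh S_\gamma$ we have $x_i/\nu_i=H\pi_i+O(\delta)$ and $(H\pi_i)_1\ge h$, so
\[
\wh r_i=\frac{H\pi_i}{(H\pi_i)_1}+O(\delta)=\sum_{k=1}^K\frac{H_{1k}\Pi_{ik}}{(H\pi_i)_1}\,v_k+O(\delta).
\]
The sum is a convex combination of the $v_k$, and it equals $v_k$ when $\pi_i=e_k$. Lemma \ref{lem:vertex} gives, after a relabeling that defines $T$,
\begin{equation}\label{eq:vertices}
\wh v_k=v_k+O(\delta).
\end{equation}
By (c) and $B_{kk}=1$, it follows that $\wh v_k^\top D\wh v_k=H_{1k}^{-2}+O(\delta)$, that is, $\|\theta\|\wh b_k=H_{1k}+O(\delta)$. Therefore
\[
\wh H:=\|\theta\|\,\wh V\diag(\wh b)=H+O(\delta),\qquad \wh H^{-1}=H^{-1}+O(\delta).
\]

\emph{Estimating $\pi_i$.} If $\nu_i<C_1\delta$, then \eqref{eq:nodewise} is trivial. Otherwise, by \eqref{eq:kept}, the vector $\diag(\wh b)^{-1}\wh V^{-1}\wh r_i$ in Step 6 is a positive multiple of
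\[
y:=\wh H^{-1}x_i/\nu_i=\pi_i+O\big(\delta/(\nu_i\wedge1)\big).
\]
Here $y_+\ne0$, because the entries of $\wh V^{-1}\wh r_i$ sum to one. Thus $\wh\pi_i=y_+/\|y_+\|_1$, and
\[
\|\wh\pi_i-\pi_i\|_1\le\big|1-\|y_+\|_1\big|+\|y_+-\pi_i\|_1\le2\|y-\pi_i\|_1\lesssim\frac{\delta}{\nu_i\wedge1}.\qedhere
\]
\end{proof}

\section{Discussion}

Theorems \ref{thm:lower} and \ref{thm:upper} show that, for fixed $K$, PriME is optimal up to $\sqrt{\log n}$ whatever the shape of the degree distribution. This includes the unbalanced profiles excluded from the lower bound of \cite{CCN}. We do not know whether the remaining logarithm is necessary.

Privacy is part of the reason that the proof is short. For bounded $\varepsilon$, the noise in every entry has standard deviation comparable to its range, so Hoeffding's inequality and the crude bound \eqref{eq:M} lose only constants. This fails for sparse non-private networks, and our argument does not recover the rate of \cite{KW} for them.

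\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Since $\err\ge K/\|\theta\|^2\ge K/(C^2n)$, we have $K=o(\|\theta\|^2)$ and $K=o(n)$. Throughout, $n$ is large. Choose $\eta\in(0,1/10]$ with $(1+5\eta)/(1-5\eta)\le\min\{c_1,1/c_3\}$, and put
\[
a=\frac1{7(e^{\varepsilon_0}+1)},\qquad b=b_0\beta_n,\qquad \psi_i=\min\Big\{\frac{\err}{\nu_i\wedge1},1\Big\}.
\]

\paragraph{Construction of the configurations.}
Order the nodes so that $\theta_1\ge\dots\ge\theta_n$, and let $\cN$ consist of the last $m=\lceil\eta n\rceil\le2\eta n$ nodes. The $\psi_i$ are nondecreasing and $\nu_i^2\le n/i$, so
\begin{equation}\label{eq:light}
\sum_{i\in\cN}\theta_i^2\le2\eta\|\theta\|^2,\qquad
\frac1n\sum_{i\in\cN}\psi_i\ge\eta\,\mathcal R_n(\err),\qquad
\nu_i\psi_i\le\sqrt2\,\err\quad(i\in\cN).
\end{equation}
Make the first $n-m$ nodes pure, assigning them to communities $1,\dots,K,1,\dots,K,\dots$ in turn. Let $d_k=e_{2k-1}-e_{2k}$ for $k\le\lfloor K/2\rfloor$. For each array of signs $\sigma=(\sigma_{ik})$, complete the matrix $\Pi^\sigma$ and define $B$ by
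\[
\pi_i=\frac1K\Big(1_K+a\psi_i\sum_{k\le\lfloor K/2\rfloor}\sigma_{ik}d_k\Big)\quad(i\in\cN),\qquad
B=bI_K+(1-b)1_K1_K^\top .
\]
These $\pi_i$ are probability vectors with entries at most $2/K$. The matrix $B$ has unit diagonal and entries in $[c,1]$, so $\Omega_{ij}\in[0,1]$ for $i\neq j$.

We check that $(\Pi^\sigma,B)\in\mathcal Q_n(\theta)$. Let $S_k$ be the sum of $\theta_i^2$ over the pure nodes assigned to community $k$. The cyclic assignment gives $S_1\ge\dots\ge S_K\ge S_1-C^2$. Hence the pure nodes contribute to $G$ a diagonal matrix with entries $KS_k/\|\theta\|^2\in[1-3\eta,1+\eta]$. By \eqref{eq:light} and $\|\pi_i\|^2\le2/K$, the nodes of $\cN$ add a positive semidefinite matrix of norm at most $4\eta$. So the eigenvalues of $G$ lie in $[1-5\eta,1+5\eta]\subset[1/2,3/2]$. For the same reason, so do the numbers $K\|\theta\|^{-2}\sum_i\theta_i^2\Pi_{ik}$. This gives \eqref{A2} and the second part of \eqref{A5}.

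The matrix $B$ has one eigenvalue at least $1$, and the others equal $b$. The matrix $BG$ is similar to $B^{1/2}GB^{1/2}$, which lies between $B/2$ and $3B/2$. Thus $\lambda_1(BG)\ge1/2$ and $\lambda_k(BG)\in[b/2,3b/2]$ for $k\ge2$, which gives \eqref{A3} and the first part of \eqref{A5}. Finally, $n\theta_K^2\ge\|\theta\|^2-KC^2$, so nodes $1,\dots,K$ satisfy \eqref{A4}.

\paragraph{Separation of the configurations.}
Compare column $k$ of $\Pi^\sigma$ with column $l$ of $\Pi^{\sigma'}$ in the $\ell_1$ norm. If $k=l$, the distance is at most $2m/K$. If $k\ne l$, the pure nodes alone contribute at least $2\lfloor(n-m)/K\rfloor\ge2m/K$. So the identity permutation attains the minimum in \eqref{eq:loss}, and
\begin{equation}\label{eq:hamming}
\cL(\Pi^\sigma,\Pi^{\sigma'})=\frac{4a}{nK}\sum_{i,k}\psi_i\,\mathbf 1\{\sigma_{ik}\ne\sigma'_{ik}\}.
\end{equation}

\paragraph{Divergence between neighboring configurations.}
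Fix a mechanism, and let $P_\sigma$ be the law of its output. An edge of probability $p$ is independent of the earlier releases, so its own release has conditional density $q_p=q_0+p(q_1-q_0)$. Privacy gives $|q_1-q_0|\le(e^\varepsilon-1)\min\{q_0,q_1\}\le(e^\varepsilon-1)q_{p'}$ for all $p'\in[0,1]$. Using $\log x\le x-1$, we obtain
\begin{equation}\label{eq:contract}
\KL(q_p\|q_{p'})\le\int\frac{(q_p-q_{p'})^2}{q_{p'}}\le(e^\varepsilon-1)^2(p-p')^2 .
\end{equation}
Let $\sigma'$ differ from $\sigma$ only at $(i,k)$. Only the pairs containing $i$ are affected. Since $Bd_k=bd_k$, the probability $\Omega_{ij}$ changes by $\pm(2ab/K)\psi_i\theta_i\theta_j\,d_k^\top\pi_j$. By $d_k^\top Gd_k\le3$ and \eqref{eq:light}, the squared changes add up to at most
\[
\frac{4a^2b^2\psi_i^2\theta_i^2}{K^2}\cdot\frac{\|\theta\|^2}{K}\,d_k^\top Gd_k
\le\frac{24a^2\beta_n^2\,n\widetilde\theta^4\,\err^2}{K^3}=\frac{24a^2}{\kappa^2}.
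\]
The chain rule and \eqref{eq:contract} now give $\KL(P_\sigma\|P_{\sigma'})\le24a^2(e^\varepsilon+1)^2\le1/2$.

\paragraph{Conclusion.}
Draw $\sigma$ uniformly at random. Given $\wh\Pi$, let $\Pi^{\wh\sigma}$ be a configuration nearest to it in $\cL$. As $\cL$ is symmetric and satisfies the triangle inequality, $\cL(\Pi^{\wh\sigma},\Pi^\sigma)\le2\cL(\wh\Pi,\Pi^\sigma)$. Conditionally on the other signs, $\wh\sigma_{ik}$ is a test between two neighboring configurations, so Pinsker's inequality gives $\P[\wh\sigma_{ik}\ne\sigma_{ik}]\ge1/4$. By \eqref{eq:hamming} and \eqref{eq:light},
\[
\E\,\cL(\wh\Pi,\Pi^\sigma)\ge\frac{a\lfloor K/2\rfloor}{2nK}\sum_{i\in\cN}\psi_i\ge\frac{a\eta}6\,\mathcal R_n(\err).
\]
The supremum over $\mathcal Q_n(\theta)$ is at least this average. \qed

\section{Analysis of the Sample Eigenvectors}\label{app:upper}

\subsection{Entrywise control of the noise}

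Write $E=M-\Omega$. Let $M^{(i)}$ be $M$ with row and column $i$ deleted. Let $Q_i$ be the orthogonal projection on $K$ eigenvectors of $M^{(i)}$ whose eigenvalues have the largest moduli, with ties broken by a fixed measurable rule. Let $w_i$ be column $i$ of $E$ with entry $i$ deleted. The first lemma is deterministic.

\begin{lem}\label{lem:minor}
Suppose that $\|E\|\le s$ and that every column of $M$ has norm at most $s$, where $s>0$. If $Mu=\lambda u$ with $\|u\|=1$ and $|\lambda|\ge2s$, then
\[
|(Eu)_i|\le\|Q_iw_i\|+2s|u_i|\qquad\text{for all }i .
\]
\end{lem}

\begin{proof}
Delete entry $i$ from $u$ and from column $i$ of $M$, obtaining $u'$ and $\mu$. The eigenvector equation gives $(\lambda I-M^{(i)})u'=u_i\mu$. The matrix $M^{(i)}$ is within $s$ of a submatrix of $\Omega$, which has rank at most $K$. By Weyl's inequality, $M^{(i)}$ has norm at most $s$ on the range of $I-Q_i$. Projecting the equation on this invariant subspace gives
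\[
\|(I-Q_i)u'\|\le\frac{|u_i|\,\|\mu\|}{|\lambda|-s}\le|u_i| .
\]
Now use $(Eu)_i=w_i^\top Q_iu'+w_i^\top(I-Q_i)u'+E_{ii}u_i$, where $\|w_i\|\le s$ and $|E_{ii}|\le s$.
\end{proof}

From now on, $s=(4+C^3)\sqrt n/\kappa$. By \eqref{eq:M}, the hypothesis on the columns of $M$ always holds.

\begin{lem}\label{lem:prob}
With probability at least $1-2e^{-n}-2n^{-4}$,
\[
\|E\|\le s\qquad\text{and}\qquad \max_i\|Q_iw_i\|\le\sqrt{3K\log n}/\kappa .
\]
\end{lem}

\begin{proof}
Let $W=M-\E M$. For a unit vector $x$, Hoeffding's inequality applied to $2\sum_{i<j}x_ix_jW_{ij}$ gives $\P[|x^\top Wx|>2\sqrt n/\kappa]\le2e^{-4n}$. A union bound over the net gives $\|W\|\le4\sqrt n/\kappa$, except with probability $2\cdot9^ne^{-4n}\le2e^{-n}$. Also $\|E-W\|=\|\diag(\Omega)\|\le C^3$.

The vector $w_i$ has independent centered entries and is independent of $M^{(i)}$. Condition on $M^{(i)}$, and let $q$ be one of the $K$ orthonormal vectors defining $Q_i$. Hoeffding's inequality gives $\P[|q^\top w_i|>\sqrt{3\log n}/\kappa]\le2n^{-6}$. There are $nK\le n^2$ pairs $(i,q)$.
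\end{proof}

\subsection{Proof of Theorem \ref{thm:rows}}

Work on the event of Lemma \ref{lem:prob}, with $\delta_0$ sufficiently small. Put $U=\Theta\Pi/\|\theta\|$, so that $\Omega=\|\theta\|^2UBU^\top$ and $U^\top U=G/K$. The nonzero eigenvalues of $\Omega$ are the $K$ eigenvalues of $\|\theta\|^2BG/K$. By \eqref{A3}, their moduli are at least $\lambda_*=c_4\beta_n\|\theta\|^2/K$. The definition of $\err$ gives $s\sqrt{\log n}\lesssim\delta\lambda_*$, and in particular $s\lesssim\delta\|\theta\|^2$. By Weyl's inequality,
\begin{equation}\label{eq:eig}
|\wh\lambda_k|\ge\lambda_*/2\ge2s\qquad(k\in[K]),
\end{equation}
and the other eigenvalues of $M$ lie in $[-s,s]$. By \eqref{A2},
\begin{equation}\label{eq:sandwich}
c\,\theta_i\theta_j\le\Omega_{ij}\le C\,\theta_i\theta_j .
\end{equation}
Hence $\|\Omega\|\le C\|\theta\|^2$ and $\|D\|\lesssim1$.

The eigenvector equation $\wh\Xi=(\Omega+E)\wh\Xi\wh\Lambda^{-1}$ reads
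\begin{equation}\label{eq:key}
\wh\Xi=UH^\top+Z,\qquad\text{where}\quad H=D^{-1}\wh\Xi^\top UB,\quad Z=E\wh\Xi\wh\Lambda^{-1}.
\end{equation}
This defines $H$. Note that $\|Z\|\le2s/\lambda_*\lesssim\delta$.

\paragraph{Proof of (a).}
The singular values of $UH^\top=\wh\Xi-Z$ lie in $[1/2,3/2]$. Those of $U$ are bounded above and below by \eqref{A2}. Hence so are those of $H$.

\paragraph{Proof of (b).}
Row $i$ of \eqref{eq:key} says that $x_i=\nu_iH\pi_i+z_i$, where $z_i=\sqrt n\,Z^\top e_i$. Apply Lemma \ref{lem:minor} to column $k$ of $\wh\Xi$ and multiply by $\sqrt n/|\wh\lambda_k|$. By Lemma \ref{lem:prob} and \eqref{eq:eig},
\[
|z_{ik}|\le\frac{2}{\lambda_*}\Big(\frac{\sqrt{3Kn\log n}}{\kappa}+2s|x_{ik}|\Big)\lesssim\delta(1+|x_{ik}|).
\]
Thus $\|z_i\|\lesssim\delta(1+\nu_i+\|z_i\|)$ by (a), and the last term can be absorbed into the left side.

\paragraph{Proof of (c).}
Multiplying \eqref{eq:key} by $\wh\Xi^\top$ gives $\wh\Xi^\top UH^\top=I_K+O(\delta)$. By (a), $\wh\Xi^\top U=(H^\top)^{-1}+O(\delta)$. Hence $H^\top DH=H^\top\wh\Xi^\top UB=B+O(\delta)$.

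\paragraph{Proof of (d).}
Let $\xi$ be the first column of $\wh\Xi$. Put $a_\pm=\theta^\top\xi_\pm/\|\theta\|$, and choose the sign of $\xi$ so that $a_+\ge a_-$. Testing $\Omega$ on $\theta$ gives $\lambda_{\max}(\Omega)\ge c\|\theta\|^2>2s$. Thus $\lambda_{\max}(M)>s$, so $\wh\lambda_1=\lambda_{\max}(M)$ and $\xi^\top\Omega\xi\ge\lambda_{\max}(\Omega)-2s$. Together with \eqref{eq:sandwich}, this yields
\begin{align*}
4C\|\theta\|^2a_+^2&\ge\xi^\top\Omega\xi\ge c\|\theta\|^2-2s,\\
4c\|\theta\|^2a_+a_-&\le4\,\xi_+^\top\Omega\xi_-=|\xi|^\top\Omega|\xi|-\xi^\top\Omega\xi\le2s .
\end{align*}
The first line gives $a_+\gtrsim1$, and the second then gives $a_-\lesssim\delta$. Since $(B\pi_j)_k\in[c,C]$,
\[
D_{11}H_{1k}=\frac1{\|\theta\|}\sum_{j=1}^n\xi_j\theta_j(B\pi_j)_k\ge ca_+-Ca_-\gtrsim1 .
\]
As $0<D_{11}\lesssim1$, part (d) follows. \qed

\end{document}
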